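\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\ACC}{\mathcal{ACC}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\MT}{MT}
\DeclareMathOperator{\GTNC}{GTNC}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\title{Minimax Limits of Reliable Active Classification\\ with Noisy Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hopkins, Kane, Lovett, and Mahajan showed that comparison queries let an active learner classify linear separators reliably, abstaining on an $\eps$ fraction of points and never erring, under a distance-based form of Tsybakov noise. We determine how far such results can be pushed. Under Tsybakov's original condition with exponent $\kappa$, we prove a trichotomy for all classes whose labels and comparisons have finite VC dimension: reliable learning takes $\Theta(\eps^{-2(\kappa-1)})$ queries, takes $\Theta(\eps^{-4(\kappa-1)})$ queries, or is impossible. For $1<\kappa<2$, the corresponding minimax exponents for excess risk are $\frac{2\kappa-2}{\kappa}$, $\frac{4\kappa-4}{3\kappa-2}$, and $1$. The middle rates have no counterpart in learning from labels, and they are the rates of half-planes. For distance-based noise, we show that learning with margin $\gamma$ in $\R^d$ takes polynomially many queries exactly when comparisons can resolve differences of order $\gamma/\sqrt d$.
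\end{abstract}

\section{Introduction}
Unlabeled data is cheap and annotation is not. An \textit{active} learner tries to exploit this by choosing which examples to send to an annotator. With labels alone the savings can be disappointing: even half-planes need $\Omega(1/\eps)$ queries, since a small negative region can hide anywhere along a convex curve \cite{Das}. Kane, Lovett, Moran, and Zhang \cite{KLMZ} removed this obstacle by allowing the learner to ask which of two points is more positive. Without noise they obtained a dichotomy. The query complexity is logarithmic in $1/\eps$ if a parameter called the inference dimension is finite, and linear otherwise.

Hopkins, Kane, Lovett, and Mahajan \cite{HKLM} brought noise into this theory. They introduced Almost Reliable and Probably Useful (ARPU) learning, in which the learner may abstain but with high probability makes no error at all. Under bounded noise they showed that finite inference dimension still suffices. Under Tsybakov noise, where answers can be arbitrarily close to coin flips, their results need more assumptions. The class must consist of linear separators, the noise must be bounded on both sides by functions of distance, and the data must have a margin or be well spread. For well spread data they use roughly $\eps^{-14(\kappa-1)}$ queries, where $\kappa$ is the noise exponent. They observe that this beats the label-only algorithm of Hanneke and Yang \cite{HY} when $\kappa<15/14$.

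Hanneke and Yang determined the minimax exponent for learning from labels for every VC class. Much less is known with comparisons. Hopkins et al.\ \cite[Lemma 1.12]{HKLM} prove that $\Omega(\min\{\eps^{-1},\eps^{-(\kappa-1)}\})$ queries are needed to come within distance $\eps$ of the Bayes classifier. Xu, Zhang, Miller, Singh, and Dubrawski \cite{Xu} obtain the exponent $2(\kappa-1)$, which is already the cost of learning a threshold \cite{CN}. Their general upper bounds depend on the disagreement coefficient, which is unbounded for half-planes. We know of no stronger lower bound for any class of finite inference dimension. It is therefore natural to hope that the noiseless dichotomy survives, and that comparisons make every such class as easy as a threshold.

In this work we show that this is false, and we find the correct rates. Noise splits the classes of finite inference dimension into exactly two groups, separated by a new combinatorial parameter. Classes in the first group behave like thresholds. For classes in the second, which include half-planes, the cost of reliable learning is squared and the cost of reaching excess risk $\eps$ has a new exponent. The same exponents are optimal for high dimensional linear separators over the distributions studied in \cite{HKLM}. The range in which comparisons beat the Hanneke--Yang rate grows from $1<\kappa<15/14$ to $1<\kappa<2$, and it can grow no further.

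We then turn to the distance-based model of \cite{HKLM} itself. Their algorithm for margin $\gamma$ relies on comparisons between points whose values differ by less than $\gamma/d$. We prove that the right scale is $\gamma/\sqrt d$.

Sections \ref{sec:prelim}, \ref{sec:results}, and \ref{sec:tech} contain definitions, results, and an outline of the arguments. Section \ref{sec:MT} treats Tsybakov's original condition and Section \ref{sec:GTNC} the distance-based one. Each begins with lower bounds and follows them with algorithms.

\subsection{Preliminaries}\label{sec:prelim}
\subsubsection{Basic Definitions}
A hypothesis class $(X,\Hcal)$ is a family of functions $h\colon X\to\R$. A \textit{query} $z$ is either a point $x$ (a label query) or an ordered pair $(x,y)$ (a comparison). We write $h(z)$ for $h(x)$ in the first case and for $h(x)-h(y)$ in the second. The \textit{answer} of $h$ to $z$ is $\sign h(z)$, where $\sign 0=1$, and the \textit{gap} of $z$ is $|h(z)|$.

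We let $V$ be the larger of the VC dimensions of the answer functions on $X$ and on $X^2$. As in \cite{HY}, we assume that $\Hcal$ induces at least three labelings of $X$, and that all sets and choices below are measurable. The class $H_d$ consists of the affine functions on $\R^d$ with unit gradient, and has $V\le d+1$. For $X\subseteq\R^d$, the subclass $H_{d,\gamma}$ consists of those $h$ with $|h|\ge\gamma$ on $X$.

An instance consists of a target $h^\star\in\Hcal$, a distribution $D$ on $X$, and an \textit{advantage} $\lambda(z)\in[0,1]$ for each query. The oracle's reply to $z$ is a $\pm1$ variable with mean $\lambda(z)\sign h^\star(z)$. The learner draws unlabeled examples from $D$ and queries examples or pairs of examples. Replies are independent, except that repeating a query repeats the reply. Two draws that land on the same atom of $D$ count as different examples, as in \cite{HY}. For continuous $D$ this is the persistent noise of \cite{HKLM}.

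All our lower bounds hold for a stronger learner, which knows $D$, may query any points of $X$, and receives fresh noise on every query.

\subsubsection{PAC and ARPU-Learning}
A PAC-learner must output, with probability $1-\delta$, a classifier $f$ whose excess risk
\[
\E_{x\sim D}\left[\lambda(x)\cdot\mathbf 1\{f(x)\ne\sign h^\star(x)\}\right]
\]
is at most $\eps$. An ARPU-learner \cite{HKLM} outputs $f\colon X\to\{\pm1,\bot\}$. With probability $1-\delta$ it must be \textit{reliable}, meaning that $f(x)\in\{\sign h^\star(x),\bot\}$ for all $x\in X$. With probability $1-\delta$ it must be \textit{useful}, meaning that $D(f=\bot)\le\eps$. The query complexity is the least number of queries with which some learner meets its guarantee on every instance of the model. We take $\delta=1/8$ unless it is displayed.

\subsubsection{Inference Dimension}
A set $S$ \textit{infers} $x$ under $h$ if every hypothesis that agrees with $h$ on all queries within $S$ also agrees with $h$ on the label of $x$. The \textit{inference dimension} \cite{KLMZ} is the least $k$ such that, under every $h$, every set of $k$ points contains one that is inferred by the others. Kane et al.\ \cite{KLMZ} show that it is at most $7$ for $(\R^2,H_2)$ and infinite for $(\R^3,H_3)$. They also show that it is $O(d\log d)$ for $(X,H_{d,\gamma})$ when $X$ lies in a ball of radius $O(\gamma)$.

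Following \cite{HKLM}, $\ACC_{d,c_1,c_2}$ is the set of continuous distributions on $\R^d$ such that, for all $t>0$, unit vectors $v$, and $b\in\R$,
\[
\Pr[\|x\|>dt]\le c_1/t\qquad\text{and}\qquad\Pr[|\langle v,x\rangle+b|\le t]\le c_2t .
\]
These distributions have small inference dimension on average.

\begin{theorem}[Hopkins, Kane, and Lovett \cite{HKL}]\label{thm:aid}
For all $c_1,c_2$ there are $c,C>0$ such that the following holds for $d\ge2$, $D\in\ACC_{d,c_1,c_2}$, $h\in H_d$, and $n\ge Cd\log^2d$. The probability that none of $n$ independent draws from $D$ is inferred by the others under $h$ is at most $2^{-cn^2/(d\log d)}$.
\end{theorem}

\subsubsection{Noisy Learning}
\paragraph{The Mammen--Tsybakov Condition.} The original condition \cite{MT,Tsy}, which is the one used in \cite{HY}, limits the mass of very noisy queries. For $A\ge1$ and $\kappa>1$, an instance satisfies $\MT(A,\kappa)$ if for all $t>0$,
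\[
\Pr_{x\sim D}[\lambda(x)\le t]\le At^{1/(\kappa-1)}
\qquad\text{and}\qquad
\Pr_{(x,y)\sim D^2}[\lambda(x,y)\le t]\le At^{1/(\kappa-1)} .
\]

\paragraph{The Generalized Tsybakov Low Noise Condition.} The model of \cite{HKLM} ties the noise to the gap. Let $g_L\le g_U\colon[0,\eps_0]\to[0,1/2]$ be nondecreasing, and for $t>\eps_0$ put $g_L(t)=g_L(\eps_0)$ and $g_U(t)=1/2$. An instance satisfies $\GTNC(g_L,g_U,\eps_0)$ if every query has
\[
2g_L(|h^\star(z)|)\le\lambda(z)\le2g_U(|h^\star(z)|).
\]
The case $g_L(t)=c_Lt^{\kappa-1}$ and $g_U(t)=c_Ut^{\kappa-1}$, with $c_L<c_U$, is called TNC. Over $\ACC_{d,c_1,c_2}$, a random label or comparison has gap at most $t$ with probability at most $c_2t$. For these distributions TNC therefore implies $\MT(A,\kappa)$, with the same $\kappa$ and a constant $A$.

\subsection{Our Results}\label{sec:results}
\subsubsection{Notation}
We write $p=\kappa-1$ throughout. A tilde hides logarithmic factors. Asymptotics in $\eps$ are as $\eps\to0$ with $A$, $\kappa$, $c_1$, and $c_2$ fixed.

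\subsubsection{The Mammen--Tsybakov Condition}
The rates are governed by a parameter that lies between the star number of \cite{HY} and the inference dimension.

\begin{definition}[Stars and Order]
Let $j\in\{1,2\}$. A \emph{$j$-star} of size $n$ consists of an \emph{anchor} $x_0$, \emph{leaves} $x_1,\dots,x_n$, and hypotheses $h_0,\dots,h_n$ such that for each $i\ge1$:
\begin{enumerate}
\item $h_i$ disagrees with $h_0$ on the label of $x_i$, and agrees with it on the label of $x_l$ for all other $l\in\{0,\dots,n\}$;
\item $h_i$ agrees with $h_0$ on every comparison $(x_l,x_{l'})$ with $l,l'\ne i$ in which at most $j$ of the two entries are leaves.
\end{enumerate}
Let $s_j$ be the supremum of the sizes of $j$-stars. The \emph{order} of $(X,\Hcal)$ is the least $j$ with $s_j<\infty$, and is $\infty$ if there is no such $j$.
\end{definition}

No leaf of a $2$-star is inferred by the other leaves. Conversely, a set in which no point is inferred becomes a $2$-star once one point is named the anchor. So the order is finite exactly when the inference dimension is. Order $1$ says that comparisons against one arbitrary reference point are already enough for inference.

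\begin{theorem}[Trichotomy]\label{thm:main}
Let $(X,\Hcal)$ have $V<\infty$. Its query complexity under $\MT(A,\kappa)$, over all distributions, is as follows. Hidden constants may depend on the class.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{cccc}
\toprule
Order & ARPU & PAC, $1<\kappa<2$ & PAC, $\kappa\ge2$\\
\midrule
$1$ & $\Theta\big(\eps^{-2(\kappa-1)}\big)$ & $\tilde\Theta\big(\eps^{-\frac{2\kappa-2}{\kappa}}\big)$ & $\tilde\Theta\big(\eps^{-\frac{2\kappa-2}{\kappa}}\big)$\\
$2$ & $\Theta\big(\eps^{-4(\kappa-1)}\big)$ & $\tilde\Theta\big(\eps^{-\frac{4\kappa-4}{3\kappa-2}}\big)$ & $\tilde\Theta\big(\eps^{-\frac{2\kappa-2}{\kappa}}\big)$\\
$\infty$ & $\infty$ & $\tilde\Theta\big(\eps^{-1}\big)$ & $\tilde\Theta\big(\eps^{-\frac{2\kappa-2}{\kappa}}\big)$\\
\bottomrule
\end{tabular}
\end{center}
The lower bounds lose no logarithms and do not need $V<\infty$.
\end{theorem}

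The last row and last column follow from known arguments \cite{KLMZ,HY}. The new content is the middle row, the characterization of the first row, and the fact that no other behavior occurs. With labels alone, the only PAC exponents are $\frac{2\kappa-2}{\kappa}$ and $1$ \cite{HY}. The new exponent lies strictly between them for all $1<\kappa<2$. At $\kappa=3/2$, for instance, the three exponents are $2/3$, $4/5$, and $1$.

The middle row contains the standard example of a class that comparisons help.

\begin{corollary}[Half-planes]\label{cor:plane}
The class $(\R^2,H_2)$ has order $2$. Its lower bounds hold already for one fixed continuous distribution.
\end{corollary}

In three or more dimensions, linear separators have infinite order. Over the distributions of \cite[Theorem 1.10]{HKLM}, however, they return to the middle row.

\begin{theorem}[Concentration and Anti-Concentration $\implies$ Middle Rates]\label{thm:acc}
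Under $\MT(A,\kappa)$ and over $\ACC_{d,c_1,c_2}$, the class $(\R^d,H_d)$ can be ARPU-learned, and for $\kappa<2$ PAC-learned, with respectively
\[
\poly(d)\cdot\tilde O\big(\eps^{-4(\kappa-1)}\big)\qquad\text{and}\qquad\poly(d)\cdot\tilde O\big(\eps^{-\frac{4\kappa-4}{3\kappa-2}}\big)
\]
queries. Conversely, for some $d=O(\log(1/\eps))$, these tasks need $\tilde\Omega(\eps^{-4(\kappa-1)})$ and $\tilde\Omega(\eps^{-\frac{4\kappa-4}{3\kappa-2}})$ queries over $\ACC_{d,4,7}$. Hence no bound that is polynomial in $d$ can have a smaller exponent.
\end{theorem}

This lowers the exponent $14(\kappa-1)$ of \cite{HKLM} to $4(\kappa-1)$ under a weaker noise assumption, and beats the label-only rate $\tilde\Theta(1/\eps)$ for every $\kappa<2$. The matching lower bounds use the full freedom of the Mammen--Tsybakov condition. We do not claim them for distance-based noise, which has a different barrier.

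\subsubsection{Generalized Tsybakov Low Noise Condition}
For margin $\gamma$, the bound of \cite[Theorem 1.8]{HKLM} contains a factor of at least $g_L(\gamma/2d)^{-14}$. Every label has gap at least $\gamma$, so one might hope to evaluate $g_L$ at a scale that does not shrink with $d$. This is impossible.

\begin{theorem}[Resolution Lower Bound]\label{thm:reslb}
Let $1\le b\le\sqrt d/6$ be an integer and let $\tau=12b\gamma/\sqrt d$. Suppose that $g_L(3\gamma)\le g_U(3\gamma-\tau)$. Then there is a set $X\subset\R^d$ in a ball of radius $5\gamma$, and a continuous distribution on it, for which ARPU-learning $(X,H_{d,\gamma})$ under $\GTNC(g_L,g_U,\eps_0)$ with $\eps=1/2$ takes
\[
\Omega\left(\min\left\{(d/9)^{b/2},\ g_L(\tau)^{-2}\right\}\right)
\]
queries.
\end{theorem}

The hypothesis on $g_U$ holds whenever $\gamma\ge\eps_0$, and it holds for TNC once $d/b^2$ is large. Both the scale $\gamma/\sqrt d$ and the exponent $2$ can be attained, without using the upper bound $g_U$ at all.

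\begin{theorem}[Resolution $\gamma/\sqrt d$ Suffices]\label{thm:resub}
Let $(X,H_{d,\gamma})$ have inference dimension $k$. Let $w\ge1$ be an integer and let $\tau=\gamma\min\{1/2,\sqrt{w/(3d)}\}$. Under $\GTNC(g_L,g_U,\eps_0)$ and over any distribution, the class is ARPU-learnable with
\[
O\left(\frac{(k+d^w)^8}{g_L(\tau)^2}\left(d+\log\frac{\log(2/\eps)}{\delta}\right)\log\frac2\eps\right)
\]
queries.
\end{theorem}

\begin{corollary}\label{cor:res}
Fix $\eps=1/2$ and let $d\to\infty$.
\begin{enumerate}
\item Let $\tau_0=\tau_0(d)\le\gamma/2$. Suppose that queries with gap below $\tau_0$ are answered by fair coins, and all others are correct with probability at least $3/4$. Then $\poly(k,d)$ queries suffice to ARPU-learn every $(X,H_{d,\gamma})$ if and only if $\tau_0=O(\gamma/\sqrt d)$.
\item Fix $\gamma$ and the parameters of TNC. The worst ARPU query complexity over sets $X$ in a ball of radius $5\gamma$ is between $\Omega(d^{\kappa-1})$ and $\tilde O(d^{\kappa+8})$.
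\end{enumerate}
\end{corollary}

In the second setting, \cite{HKLM} gives $\tilde O(d^{14\kappa-3})$. We thus determine the coefficient of $\kappa$ in the exponent, though not the additive constant. All our algorithms serve to show that the query lower bounds are tight, and we make no claim about their running time. The ARPU-learners use polynomially many unlabeled examples. The PAC-learners call the algorithm of \cite{HY}, which assumes an unlimited supply.

\subsection{Techniques}\label{sec:tech}
\subsubsection{Two Ways to Find a Needle}
Take a region of mass $r$, cut it into $N$ pieces, and flip the label of one piece. The Mammen--Tsybakov condition lets labels in the region have advantage $r^p$, so searching with labels costs $Nr^{-2p}$ queries. Pairs inside the region have mass only $r^2$. They may have advantage $r^{2p}$, so searching with these comparisons costs $r^{-4p}$. A large $1$-star is exactly what makes the cheaper comparisons, those with one point outside the region, no better than labels.

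An ARPU-learner has to search as soon as $r=2\eps$, however large $N$ is. A PAC-learner has to search only if one piece carries excess risk $r^{1+p}/N>\eps$. Balancing the two costs at $N=r^{-2p}$ gives $\eps\approx r^{1+3p}$, and hence the exponent $4p/(1+3p)$.

The information-theoretic accounting follows earlier lower bounds for labels \cite{Kaa,CN,RR,HY}. The quadratic relation between points and pairs also appears in the noise tolerance bounds of Xu et al.\ \cite{Xu}.

\subsubsection{Sampling Witnesses}
The algorithms of \cite{HKLM} sort a sample in order to obtain a set of correct answers. Ours never recover any particular answer. As in disagreement-based learning \cite{CAL,BBL,WE}, we keep all hypotheses that fit random queries well, and abstain where they disagree. The work is to show that this region shrinks.

If it did not, we could sample points from it, each with a surviving hypothesis that flips its label. Such a witness depends only on its own point, so queries among the other points look random to it. The sample would then be a star. This extends to comparisons the link between stars and disagreement regions found in \cite{HY}.

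\subsubsection{Matchings in Place of Clusters}
For distance-based noise, Hopkins et al.\ \cite{HKLM} infer labels from one large cluster of nearly equal values. We use a matching of nearly tied pairs instead. The witnesses turn such a matching into a rank $d$ matrix close to the identity, whose size is bounded by an argument of Alon \cite{Alon}. The lower bound builds such a matrix from polynomial designs \cite{NW}. Nearly orthogonal vectors cause a similar factor of $\sqrt d$ in misspecified linear bandits and reinforcement learning \cite{DKWY,LSW}.

\section{The Mammen--Tsybakov Condition}\label{sec:MT}
\subsection{Lower Bounds}
Call an output \textit{successful} on an instance if it has excess risk at most $\eps$ (for PAC), or is both reliable and useful (for ARPU). A valid learner succeeds with probability at least $3/4$. For $\pm1$ variables with means $u,v\in[-1/2,1/2]$, we will use the bound
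\begin{equation}\label{eq:kl}
\KL\le\chi^2=\frac{(u-v)^2}{1-v^2}\le2(u-v)^2 .
\end{equation}
We start with a standard testing lemma.

\begin{lemma}\label{lem:test}
Consider $N$ instances with the same $D$, such that no output is successful on more than $N/2$ of them. Let $P_1,\dots,P_N$ be the laws of the run of a valid $q$-query learner on these instances, and let $P_0$ be its law under an arbitrary reference oracle. Then
\[
\frac1N\sum_{i=1}^N\TV(P_0,P_i)\ge\frac14 .
\]
If for every query the divergence of the reference reply from the reply in instance $i$ is at most $\sigma$ on average over $i$, then $q\ge1/(8\sigma)$.
\end{lemma}
\begin{proof}
Let $F_i$ be the event that the output is successful on instance $i$. The average of $P_0(F_i)$ is at most $1/2$, while each $P_i(F_i)$ is at least $3/4$. This proves the first claim. For the second, the chain rule bounds the average of $\KL(P_0\|P_i)$ by $q\sigma$. The inequalities of Pinsker and Jensen then give $1/4\le\sqrt{q\sigma/2}$.
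\end{proof}

Our main lower bounds all come from the following configuration.

\begin{lemma}[Needle Lemma]\label{lem:needle}
Let $S_1,\dots,S_N$, with $N\ge2$, be disjoint sets of mass $r/N$ each. Let $h_1,\dots,h_N$ be hypotheses such that, for $i\ne i'$, $h_i$ and $h_{i'}$ label every point of $S_i\cup S_{i'}$ differently. Let $\lambda_1,\lambda_2\le1/2$ satisfy $N\ge\lambda_1^2/\lambda_2^2$. Fix an advantage function $\lambda$ that equals $\lambda_1$ on labels in $\bigcup_iS_i$, and suppose that every query $z$ satisfies one of the following:
\begin{enumerate}
\item[(a)] all $h_i$ give the same answer to $z$;
\item[(b)] $\lambda(z)\le\lambda_1$, and all $h_i$ but one give the same answer to $z$;
\item[(c)] $\lambda(z)\le\lambda_2$.
\end{enumerate}
On these $N$ instances, ARPU-learning with $\eps\le r/2$ and PAC-learning with $\eps<\lambda_1r/N$ each take at least $\lambda_2^{-2}/64$ queries.
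\end{lemma}
\begin{proof}
An output that is reliable for two or more targets must abstain on $S_i$ for each such target $h_i$. If it is also useful, there are at most $\eps N/r\le N/2$ of these targets. For PAC-learning, the excess risks of one classifier on two different instances sum to at least $2\lambda_1r/N>2\eps$, so it succeeds on at most one instance. In both cases Lemma \ref{lem:test} applies.

Let the reference oracle flip a fair coin on queries of type (c). On all other queries, let it give the common answer with advantage $\lambda(z)$. By \eqref{eq:kl}, the average divergence is $0$ for type (a), at most $8\lambda_1^2/N\le8\lambda_2^2$ for type (b), and at most $2\lambda_2^2$ for type (c). So we may take $\sigma=8\lambda_2^2$.
\end{proof}

In the constructions of this section, any query that involves a point outside the support of $D$ has advantage $0$. Any other query that we do not mention has advantage $1$. To verify $\MT(1,\kappa)$, it is enough to check that for each value $t<1$ taken by $\lambda$, the labels and the comparisons of advantage at most $t$ each have mass at most $t^{1/p}$. We always take $\eps$ small enough that the advantages we specify are at most $1/2$.

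\begin{lemma}[Large $1$-Stars]\label{lem:order2}
If $s_1=\infty$, then under $\MT(1,\kappa)$ ARPU-learning takes $\Omega(\eps^{-4p})$ queries and PAC-learning takes $\Omega(\eps^{-4p/(1+3p)})$ queries.
\end{lemma}
\begin{proof}
Set
\begin{equation}\label{eq:r}
r=2\eps\quad\text{for ARPU-learning},\qquad r=(3\eps)^{1/(1+3p)}\quad\text{for PAC-learning}.
\end{equation}
Let $\lambda_1=(2r)^p$, $\lambda_2=\lambda_1^2$, and $N=\lceil\lambda_1^{-2}\rceil$. Take a $1$-star of size $N$. Put mass $r/N$ on each leaf and mass $1-r$ on the anchor, and let $S_i=\{x_i\}$.

Give advantage $\lambda_1$ to labels of leaves and to comparisons between a leaf and the anchor. Give advantage $\lambda_2$ to comparisons in which both entries are leaves. These last have mass $r^2\le\lambda_2^{1/p}$. The labels, and likewise the comparisons, that involve any leaf have mass at most $2r=\lambda_1^{1/p}$. So $\MT(1,\kappa)$ holds.

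Queries on the anchor alone have type (a). If a query has exactly one leaf entry $x_l$, then every $h_i$ with $i\ne l$ answers it as $h_0$ does, so it has type (a) or (b). All remaining queries have type (c). In the PAC case we also have $\lambda_1r/N\ge\lambda_1^3r/2\ge r^{1+3p}/2>\eps$. Lemma \ref{lem:needle} now gives $q\ge(2r)^{-4p}/64$.
\end{proof}

For half-planes, the atoms can be replaced by one end of a parabola. Here and in the next lemma we do not normalize affine functions, since positive scaling changes no answer.

\begin{proof}[Proof of Corollary \ref{cor:plane}]
Let $D$ be the law of $(u,u^2)$ for $u$ uniform in $[0,1]$, and identify each point with its parameter $u$. Keep $r,\lambda_1,\lambda_2,N$ as above. Let $a_i=ir/N$ and $S_i=(a_{i-1},a_i)$. The function
\[
h_i(u)=(u-a_{i-1})(u-a_i)
\]
is affine in $(u,u^2)$ and is negative exactly on $S_i$. Moreover,
\[
h_i(u)-h_i(v)=(u-v)(u+v-a_{i-1}-a_i),
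\]
so all $h_i$ answer $\sign(u-v)$ whenever $\max\{u,v\}>2r$.

Give advantage $\lambda_1$ to labels in $[0,2r]$ and advantage $\lambda_2$ to comparisons in $[0,2r]^2$. These sets have masses $\lambda_1^{1/p}$ and $\lambda_2^{1/p}$, so $\MT(1,\kappa)$ holds. Lemma \ref{lem:needle} gives the bounds of Lemma \ref{lem:order2}. For the remaining PAC bound, use the same hypotheses with $N=2$, $r=(2\eps)^{1/\kappa}$, and $\lambda_1=\lambda_2=(2r)^p$. Then $\MT(1,\kappa)$ still holds and $\lambda_1r/N>\eps$, so $q=\Omega(\eps^{-2p/\kappa})$.

Finally, the midpoints of the $S_i$ form a $1$-star with anchor $u=1$ and $h_0=u^2$. Thus $s_1=\infty$. Since the inference dimension is finite, the order is $2$.
\end{proof}

The parabola is not anti-concentrated. In an anti-concentrated distribution, tilting the hyperplane also changes comparisons in the bulk of the data. We handle this by stretching the hard region until a tilt of order $r^2$ is enough to move the needle. The hard region is a thickened hypercube, as in the label-only bound of \cite[Lemma 1.9]{HKLM}.

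\begin{lemma}[Lower Bound of Theorem \ref{thm:acc}]\label{lem:acclb}
For some $d=O(\log(1/\eps))$ and $D\in\ACC_{d,4,7}$, ARPU-learning $H_d$ under $\MT(1,\kappa)$ takes $\Omega(d^{-2p}\eps^{-4p})$ queries. The same holds for PAC-learning with the bound $\Omega(d^{-2p}\eps^{-4p/(1+3p)})$.
\end{lemma}
\begin{proof}
Take $r$ as in \eqref{eq:r}. Let $n=\lceil2p\log_2(1/r)\rceil$, $d=n+1$, and $N=2^n$. For small $\eps$ we have $r\le1/(20d)$. Write points as $(u,y)\in\R\times\R^n$. The distribution $D$ puts mass $1-r$ uniformly on the \textit{bulk} $[1,2]\times[0,1]^n$, and mass $r/N$ uniformly on each box
\[
S_a=[0,r]\times\tfrac1r\left(a+[0,\tfrac1{4n}]^n\right),\qquad a\in\{0,1\}^n .
\]

\paragraph{The distribution.} Points have norm at most $2\sqrt d$ in the bulk and at most $2\sqrt d/r$ in the boxes. So $\E\|x\|\le4\sqrt d$, and Markov's inequality gives $c_1=4$.

Now fix a unit vector $v$. The projection of the bulk onto $v$ has density at most $\sqrt2$, by Ball's cube slicing theorem \cite{Ball}. The projection of any box has density at most $2/r$. Indeed, if $|v_1|\ge1/2$ this follows by conditioning on $y$. Otherwise some other coordinate of $v$ has absolute value at least $1/(2\sqrt d)$, and conditioning on the remaining coordinates bounds the density by $8d^{3/2}r\le2/r$. So the projection of $D$ has density at most $\sqrt2+2$, which gives $c_2=7$.

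\paragraph{The hypotheses.} Let $L_a(y)=\sum_l\big(a_l+(1-2a_l)y_l\big)$ be the affine extension of the Hamming distance from $a$. Set
\[
h_a(u,y)=u+8r\left(L_a(ry)-\tfrac12\right).
\]
On $S_{a'}$, the value $L_a(ry)$ is within $1/4$ of the Hamming distance from $a$ to $a'$. So $h_a$ is negative on $S_a$, and lies in $(0,8rd]\subseteq(0,0.4]$ on the other boxes. On the bulk, $L_a(ry)\ge0$ and hence $h_a\ge1-4r>0.4$. For two bulk points,
\[
\big|h_a(u,y)-h_a(u',y')-(u-u')\big|\le8dr^2 .
\]
The answer to a comparison can therefore depend on $a$ only if both points lie in boxes, or both lie in the bulk with $|u-u'|\le8dr^2$. These comparisons have total mass at most $r^2+16dr^2\le17dr^2$.

\paragraph{The noise.} Give these comparisons advantage $\lambda_2=(17dr^2)^p$, and give labels in the boxes advantage $\lambda_1=r^p$. Then $\MT(1,\kappa)$ holds, and every query has type (a), (b), or (c). Since $r^{-2p}\le N\le2r^{-2p}$, we have $N\ge\lambda_1^2/\lambda_2^2$ and $\lambda_1r/N\ge r^{1+3p}/2$. Lemma \ref{lem:needle} gives $q\ge(17dr^2)^{-2p}/64$.
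\end{proof}

The other lower bounds in Theorem \ref{thm:main} adapt the two-point argument of \cite{Kaa} and the noiseless argument of \cite{KLMZ}.

\begin{lemma}\label{lem:base}
Under $\MT(1,\kappa)$, every class needs $\Omega(\eps^{-2p})$ queries for ARPU-learning and $\Omega(\eps^{-2p/\kappa})$ for PAC-learning. A class of infinite order cannot be ARPU-learned with $\eps\le1/2$, and needs $\Omega(1/\eps)$ queries for PAC-learning.
\end{lemma}
\begin{proof}
Among three distinct labelings, some two are not complementary. They agree at a point $x_0$ and disagree at a point $x_1$. Put mass $r$ on $x_1$ and $1-r$ on $x_0$, and give advantage $(2r)^p$ to the queries on these points that involve $x_1$. Take $r=2\eps$ for ARPU-learning and $r=\eps^{1/\kappa}$ for PAC-learning. A successful output must then label $x_1$ correctly. Apply Lemma \ref{lem:test} with $N=2$ and a reference oracle that flips fair coins on all noisy queries. This gives $q\ge(2r)^{-2p}/16$.

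Now suppose $s_2=\infty$. Let $D$ be uniform on the leaves of a $2$-star of size $N\ge2$, with no noise on the support, and let the reference oracle answer according to $h_0$. As in Lemma \ref{lem:needle}, an output succeeds for at most $N/2$ targets, provided that $\eps\le1/2$ (ARPU) or $\eps<1/N$ (PAC). The runs under $h_0$ and $h_i$ coincide until a query involves $x_i$. A run involves at most $2q$ leaves, so Lemma \ref{lem:test} gives $2q/N\ge1/4$. Let $N\to\infty$ for ARPU-learning, and take $N=\lfloor1/(2\eps)\rfloor$ for PAC-learning.
\end{proof}

\subsection{Finite Order}
We now match these bounds. Fix $j\in\{1,2\}$ and an integer $n$, and let $\alpha=1/(8n^3)$. For a region $U$ of positive mass, write $\mu=D|_U$ for the conditional distribution. Define two lists of distributions over queries:
\[
\Pi_1=\{\mu,\ D,\ \mu\times D,\ D\times\mu\},\qquad\Pi_2=\Pi_1\cup\{\mu\times\mu\}.
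\]
Each member of $\Pi_j$ has density at most $D(U)^{-j}$ with respect to $D$ or $D^2$. This is how the order enters the rate.

\begin{lemma}[Witness Sampling]\label{lem:witness}
Let $W\subseteq\Hcal$ contain $h^\star$. Suppose that under each $\pi\in\Pi_j$, every $h\in W$ answers differently from $h^\star$ with probability at most $\alpha$. Let $\Delta$ be the set of points of $U$ whose label is not constant over $W$. If $\mu(\Delta)>1/2$, then with probability at least $1/2$, independent draws $x_0\sim D$ and $x_1,\dots,x_n\sim D|_\Delta$ are the anchor and leaves of a $j$-star with $h_0=h^\star$.
\end{lemma}
\begin{proof}
For each $x\in\Delta$, fix a hypothesis $h_x\in W$ that disagrees with $h^\star$ on the label of $x$. Let $h_i=h_{x_i}$. All hypotheses agree on the comparison of a point with itself. Apart from these comparisons, a $j$-star requires $h_i$ to agree with $h^\star$ on at most $n+n(n-1)=n^2$ queries.

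Each of these queries is independent of $x_i$, and hence of $h_i$. Since $D|_\Delta\le2\mu$, its law has density at most $4$ with respect to a member of $\Pi_j$. So each requirement fails with probability at most $4\alpha$. A union bound gives total failure probability at most $4n^3\alpha=1/2$.
\end{proof}

The learner maintains the region $U$ on which it abstains, starting from $U=X$. It runs rounds $\ell=1,\dots,T$, where $T=\lceil\log_2(1/\eps)\rceil$. With $C$ a large absolute constant, round $\ell$ uses the parameters
\[
r=2^{-\ell},\qquad t=\left(\frac{\alpha r^j}{2A}\right)^p,\qquad\eta=\frac{\alpha t}8,\qquad\delta_\ell=2^{\ell-T-2}\delta,\qquad m=\left\lceil C\,\frac{V+\log(1/\delta_\ell)}{\eta^2}\right\rceil .
\]

\paragraph{Step 1:} Draw $\lceil10m/r\rceil$ examples. If fewer than $5m$ lie in $U$, skip the round. Otherwise use those in $U$ as independent draws from $\mu$.

\paragraph{Step 2:} For each $\pi\in\Pi_j$, ask $m$ independent queries from $\pi$, using no example twice. Let $\hat L_\pi(h)$ be the fraction of the replies that differ from the answers of $h$.

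\paragraph{Step 3:} Let $W$ be the set of $h$ with $\hat L_\pi(h)\le\min_{h'}\hat L_\pi(h')+2\eta$ for all $\pi\in\Pi_j$. If $W$ is nonempty, give each point of $U$ on which $W$ agrees its common label, and remove it from $U$.

\begin{lemma}\label{lem:arpu}
Suppose that one of the following holds:
\begin{enumerate}
\item $n=s_j+1$;
\item $\Hcal=H_d$, $D\in\ACC_{d,c_1,c_2}$, $j=2$, and $n=\lceil C'd\log^2(2d)\log(4/\eps)\rceil$ for a large constant $C'=C'(c_1,c_2)$.
\end{enumerate}
Then with probability $1-\delta$ the output is both reliable and useful. The number of queries is
\[
O\big(n^{6\kappa}(V+\log(1/\delta))\,\eps^{-2jp}\big).
\]
\end{lemma}
\begin{proof}
Let $L_\pi(h)$ be the expectation of $\hat L_\pi(h)$. Condition on all earlier rounds. If $D(U)>r$, a Chernoff bound shows that round $\ell$ is skipped with probability at most $e^{-m}\le\delta_\ell$. If it is not skipped, VC uniform convergence gives $|\hat L_\pi(h)-L_\pi(h)|\le\eta$ for all $h$ and $\pi$, except with probability $\delta_\ell$. Since $2\sum_\ell\delta_\ell\le\delta$, we may assume that neither failure ever occurs.

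\paragraph{Reliability:} For every $h$,
\begin{equation}\label{eq:excess}
L_\pi(h)-L_\pi(h^\star)=\E_{z\sim\pi}\big[\lambda(z)\cdot\mathbf 1\{\sign h(z)\ne\sign h^\star(z)\}\big]\ge0 .
\end{equation}
Hence $h^\star\in W$ in every round, and all assigned labels are correct.

\paragraph{Coverage:} We show by induction that $D(U)\le2^{-\ell}$ after round $\ell$. We may assume that $r<D(U)\le2r$ when the round begins. The density bound and $\MT(A,\kappa)$ give, for each $\pi\in\Pi_j$,
\[
\Pr_{z\sim\pi}[\lambda(z)\le t]\le Ar^{-j}t^{1/p}=\alpha/2 .
\]
For $h\in W$, the quantity \eqref{eq:excess} is at most $4\eta$. So $h$ answers differently from $h^\star$ with probability at most $\alpha/2+4\eta/t=\alpha$, and Lemma \ref{lem:witness} applies. The new abstention region is $\Delta$, so it suffices to rule out $\mu(\Delta)>1/2$.

In case 1 this is immediate, since there is no $j$-star of size $n$. In case 2 we may assume $d\ge2$, as $H_1$ has no $2$-star of size $n$. We would have $D(\Delta)>r/2\ge\eps/4$. By Theorem \ref{thm:aid}, $n$ draws from $D|_\Delta$ are then the leaves of a $2$-star with $h_0=h^\star$ with probability at most
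\[
(4/\eps)^n\,2^{-cn^2/(d\log d)}<1/2,
\]
which contradicts Lemma \ref{lem:witness}.

\paragraph{Query Complexity:} Round $\ell$ makes $O\big(n^{6\kappa}2^{2jp\ell}(V+\log(1/\delta)+T-\ell)\big)$ queries. Since $p>0$, the sum over $\ell$ is at most a constant times its last term.
\end{proof}

To PAC-learn, we stop this algorithm early and finish with labels. We use the following upper bound, translated from the parameters $(a,\alpha)$ of \cite{HY} by $\alpha=1/\kappa$ and $a=\Theta(A^{p/\kappa})$.

\begin{theorem}[{Hanneke and Yang \cite[Theorem 5]{HY}}]\label{thm:HY}
For each $\kappa>1$ there are $c,A_0>0$ such that the following holds. Suppose that labels satisfy the Mammen--Tsybakov condition with constant $A\ge A_0$, and that $\eps\le cA^{-p}$. Then excess risk $\eps$ can be reached with probability $23/24$ using
\[
V\polylog(V/\eps)\cdot\begin{cases}O(A^p/\eps)&\text{if }\kappa<2,\\ O\big((A/\eps)^{2p/\kappa}\big)&\text{if }\kappa\ge2\end{cases}
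\]
label queries. The hidden constants do not depend on $A$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:acc}]
The lower bounds are Lemmas \ref{lem:order2}, \ref{lem:acclb}, and \ref{lem:base}. The ARPU upper bounds are Lemma \ref{lem:arpu}. We may increase $A$ so that $A\ge A_0$. Theorem \ref{thm:HY} then gives the PAC upper bounds when $\kappa\ge2$ or the order is infinite.

It remains to treat $\kappa<2$, with $j$ equal to the order for Theorem \ref{thm:main} and $j=2$ for Theorem \ref{thm:acc}. Let
\[
r=K\eps^{1/(1+(2j-1)p)}
\]
for a large constant $K$. Run the ARPU-learner with abstention parameter $r$ and $\delta=1/24$. Assume that it succeeds, leaving a region $U$ with $D(U)\le r$.

Define a distribution $D'$ by drawing from $D$, always accepting points of $U$, and accepting other points with probability $r$. The overall acceptance probability lies in $[r,2r]$. So $D'\le D/r$ everywhere, and $D\le2rD'$ on $U$. By the first inequality, labels under $D'$ satisfy the noise condition with constant $A/r$.

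Apply Theorem \ref{thm:HY} to $D'$ with target excess risk $\eps/(2r)$. Its hypothesis $\eps/(2r)\le c(r/A)^p$ holds for large $K$, because $r^{1+p}\ge K^{1+p}\eps$. Use the resulting classifier on $U$ and the reliable labels elsewhere. By the second inequality, the excess risk under $D$ is at most $\eps$. The total failure probability is at most $1/12$.

Up to factors of $\poly(n,V,\log(1/\eps))$, the first stage costs $r^{-2jp}$ queries and the second costs $r^{1-p}/\eps$. Both are $O\big(\eps^{-2jp/(1+(2j-1)p)}\big)$. This exponent equals $\frac{2\kappa-2}\kappa$ for $j=1$ and $\frac{4\kappa-4}{3\kappa-2}$ for $j=2$.
\end{proof}

Every class of finite star number, such as thresholds, has order $1$. The first row also contains classes that are hard for labels alone.

\begin{example}
Let $X=\R/\mathbb Z$ and $h_{a,b}(x)=\{x-a\}-b$, where $\{\cdot\}$ is the fractional part. The negative sets are arcs, so the star number is infinite. Nevertheless $s_1\le8$.
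\end{example}
\begin{proof}
Rotate so that the anchor is $0$, and represent $a$ in $(0,1]$. Comparing $x\in(0,1)$ with the anchor reveals whether $x<a$. Among nine leaves, some three $x<x'<x''$ have the same label and the same comparison with the anchor under $h_0$. A hypothesis that agrees with $h_0$ on these queries at $x$ and $x''$ is increasing on $[x,x'']$. So it cannot flip the label of $x'$.
\end{proof}

\section{Generalized Tsybakov Noise Condition}\label{sec:GTNC}
\subsection{Lower Bounds}
When the noise depends on the gap, the adversary can no longer choose which comparisons are noisy. To hide a needle it needs a hypothesis that is negative at one point and nearly constant on all the others. In $d$ dimensions this can be done with fluctuations of order $\gamma/\sqrt d$.

\begin{proof}[Proof of Theorem \ref{thm:reslb}]
Choose a prime $Q\in[\sqrt d/3,2\sqrt d/3]$, so that $Q^2+1\le d$ and $b\le Q/2$. For each polynomial $f$ of degree at most $b$ over $\mathbb F_Q$, let $v_f\in\R^{Q^2}$ be the indicator vector of its graph, scaled to unit length. There are $N=Q^{b+1}\ge(d/9)^{b/2}$ such vectors. Distinct polynomials agree in at most $b$ places, so $0\le\langle v_f,v_{f'}\rangle\le b/Q$ for $f\ne f'$.

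Padding vectors with zeros, define
\[
S_f=\{(4\gamma v_f,u):0\le u\le\gamma\},\qquad X=\bigcup_fS_f,\qquad h_f(x)=3\gamma-\langle(v_f,0),x\rangle .
\]
Let $D$ be uniform on $X$, which lies in a ball of radius $5\gamma$. The function $h_f$ equals $-\gamma$ on $S_f$. Since $4\gamma b/Q\le\tau$, it lies in $[3\gamma-\tau,3\gamma]$ on every other segment. As $\tau\le2\gamma$, we have $h_f\in H_{d,\gamma}$.

In the instance with target $h_f$, give labels outside $S_f$ advantage $2g_L(3\gamma)$. This is allowed by the hypothesis on $g_U$. Give every other query $z$ advantage $2g_L(|h_f(z)|)$. Writing $g=g_L(\tau)$, comparisons that avoid $S_f$ then have advantage at most $2g$. As in Lemma \ref{lem:needle}, no output succeeds on more than $N/2$ instances, so Lemma \ref{lem:test} applies. In particular $q\ge1$, and we may assume $g\le1/4$.

Let the reference oracle answer labels positively with advantage $2g_L(3\gamma)$, and answer comparisons with fair coins. Let $P'_f$ be the law of the run when queries that touch $S_f$ are answered by the reference oracle, and all others as in instance $f$. By \eqref{eq:kl} and the chain rule, $\KL(P_0\|P'_f)\le8g^2q$. So $\TV(P_0,P'_f)\le2g\sqrt q$.

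Let $F_f$ be the event that some query touches $S_f$. The runs under $P'_f$ and $P_f$ can be coupled to coincide until this happens. Hence
\[
\TV(P'_f,P_f)\le P'_f(F_f)\le P_0(F_f)+2g\sqrt q .
\]
A run touches at most $2q$ segments, so the average of $P_0(F_f)$ is at most $2q/N$. Lemma \ref{lem:test} gives $1/4\le4g\sqrt q+2q/N$. Therefore $q\ge\min\{N/16,\,g^{-2}/1024\}$.
\end{proof}

\subsection{Finite Inference Dimension and Margin}
Fix $w$ and $\tau$ as in Theorem \ref{thm:resub}. We first show that the construction above cannot be made much larger. The argument is Alon's \cite{Alon}.

\begin{lemma}\label{lem:rank}
Let $B$ be an $M\times M$ matrix of rank at most $d$, with $|B_{uu}|\ge2\gamma$ for all $u$ and $|B_{uv}|\le\tau$ for all $u\ne v$. Then $M\le2d^w$.
\end{lemma}
\begin{proof}
Let $\theta=\tau/(2\gamma)$, so that $\theta^2\le\min\{1/16,w/(12d)\}$. Divide each row by its diagonal entry, and raise all entries to the power $w$. The resulting matrix $B'$ has unit diagonal and off-diagonal entries of absolute value at most $\theta^w$. Its rank is at most
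\[
R=\binom{d+w-1}{w}\le\min\left\{d^w,\ \big(e(1+d/w)\big)^w\right\}.
\]
In particular, $R\theta^{2w}\le(e/16+e/12)^w\le1/2$. The squared trace of a matrix is at most its rank times its squared Frobenius norm. So $M^2\le R(M+M^2\theta^{2w})\le RM+M^2/2$, which gives $M\le2R$.
\end{proof}

Two hypotheses may disagree on many comparisons of small gap without the learner noticing. We therefore count only the disagreements on which one of them has a large gap. Define
\[
E(h,h')=\{z:\ |h(z)|>\tau\ \text{ and }\ \sign h(z)\ne\sign h'(z)\}.
\]
Since $\tau<\gamma$, this set contains every label on which $h$ and $h'$ disagree.

\begin{lemma}[Witness Sampling with Near Ties]\label{lem:ties}
Let $n=k+4d^w$ and $\alpha=1/(20n^4)$. Let $\mu$ be a distribution on $X$, and let $W\subseteq H_{d,\gamma}$ contain $h^\star$. Suppose that for all $h,h'\in W$, the set $E(h,h')$ has mass at most $\alpha$ under both $\mu$ and $\mu\times\mu$. Then the set $\Delta$ of points whose label is not constant over $W$ has $\mu(\Delta)\le1/2$.
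\end{lemma}
\begin{proof}
Suppose not. Draw $x_1,\dots,x_n$ from $\mu|_\Delta$, choose witnesses $h_i=h_{x_i}$ as in Lemma \ref{lem:witness}, and set $h_0=h^\star$. Consider indices $i,i'\in\{0,\dots,n\}$, and a query $z$ on one or two distinct indices outside $\{i,i'\}$. The query is independent of $(h_i,h_{i'})$, so $z\in E(h_i,h_{i'})$ with probability at most $4\alpha$. There are at most $(n+1)^2n^2\le4n^4$ such events, and $16n^4\alpha<1$. Fix an outcome in which none of them occurs. In particular, each $h_i$ with $i\ge1$ flips the label of $x_i$ and of no other sampled point.

Call a pair $\{l,l'\}$ \textit{close} if $|h_i(x_l)-h_i(x_{l'})|\le\tau$ for all $i\in\{0,\dots,n\}\setminus\{l,l'\}$. If the pair is not close, then one of these $h_i$ has gap above $\tau$ on it. All of them must then give the same answers on this pair, in both orders.

Take a maximal matching of close pairs $\{a_1,a'_1\},\dots,\{a_M,a'_M\}$. No two unmatched indices are close. So for each unmatched $i$, the hypothesis $h_i$ agrees with $h_0$ on all queries among the other unmatched points, and these points do not infer $x_i$. It follows that fewer than $k$ indices are unmatched.

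Now let $B_{uv}=h_{a_u}(x_{a_v})-h_{a_u}(x_{a'_v})$. This is the inner product of the gradient of $h_{a_u}$ with $x_{a_v}-x_{a'_v}$, so $B$ has rank at most $d$. By closeness, $|B_{uv}|\le\tau$ for $u\ne v$. The two points of a close pair have the same label under $h_0$, since $\tau<2\gamma$. The hypothesis $h_{a_u}$ flips exactly one point of the $u$-th pair, so the margin gives $|B_{uu}|\ge2\gamma$. By Lemma \ref{lem:rank}, $M\le2d^w$. Thus $n<k+2M\le k+4d^w$, a contradiction.
\end{proof}

It remains to build such a set $W$ from noisy replies.

\begin{proof}[Proof of Theorem \ref{thm:resub}]
Take $n$ and $\alpha$ from Lemma \ref{lem:ties}. Let $g=g_L(\tau)$, which we may assume is positive, and let $\eta=\alpha g/2$. We run the algorithm of Section \ref{sec:MT} with the query distributions $\{\mu,\mu\times\mu\}$, with $m=\lceil C(d+\log(2T/\delta))/\eta^2\rceil$, and with a new rule for $W$.

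For a query distribution $\pi$ and the reply $Y$ to $z\sim\pi$, let
\[
\Phi(h,h')=\E\big[Y\sign h(z)\cdot\mathbf 1\{z\in E(h,h')\}\big],\qquad\Psi(h,h')=\Pr[z\in E(h,h')].
\]
Let $\hat\Phi$ and $\hat\Psi$ be the empirical versions. The events involved are Boolean combinations of $Y$ and a constant number of halfspaces in $x$ or $x-y$. They form a class of VC dimension $O(d)$. So in each round, except with probability $\delta/(2T)$, all these estimates are accurate to within $\eta$. A round with $D(U)>r$ is skipped with probability at most $\delta/(2T)$. Assume that neither failure ever occurs.

Let $W$ be the set of $h\in H_{d,\gamma}$ such that, for both choices of $\pi$ and all $h'\in H_{d,\gamma}$,
\[
\hat\Phi(h,h')\ge2g\,\hat\Psi(h,h')-2\eta\qquad\text{and}\qquad\hat\Phi(h',h)\le\eta .
\]

\paragraph{Reliability:} Queries in $E(h^\star,h')$ have advantage at least $2g$, so $\Phi(h^\star,h')\ge2g\Psi(h^\star,h')$. On $E(h',h^\star)$ the answers of $h'$ are wrong, so $\Phi(h',h^\star)\le0$. Since $2g\le1$, it follows that $h^\star\in W$.

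\paragraph{Coverage:} For $h,h'\in W$, combine the first condition for $h$ with the second condition for $h'$:
\[
2g\,\hat\Psi(h,h')-2\eta\le\hat\Phi(h,h')\le\eta .
\]
Hence $\Psi(h,h')\le3\eta/(2g)+\eta\le2\eta/g=\alpha$. By Lemma \ref{lem:ties}, each round that is not skipped at least halves $D(U)$. By induction, $D(U)\le2^{-\ell}$ after round $\ell$.

\paragraph{Query Complexity:} There are $T=\lceil\log_2(1/\eps)\rceil$ rounds of at most $2m$ queries each, and $\eta^{-2}=O(n^8/g^2)$. This gives the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:res}]
For the first part, take $\eps_0=\tau_0$, with $g_L=g_U=0$ below $\tau_0$, $g_L(\tau_0)=1/4$, and $g_U(\tau_0)=1/2$. If $\tau_0\le K\gamma/\sqrt d$, then Theorem \ref{thm:resub} with $w=\lceil3K^2\rceil$ has $g_L(\tau)=1/4$ and gives a polynomial bound. Suppose instead that $\tau_0\sqrt d/\gamma$ is unbounded. For each fixed $b$ there are infinitely many $d$ with $12b\gamma/\sqrt d<\tau_0$. For these $d$, Theorem \ref{thm:reslb} gives a class with $k=O(d\log d)$ that needs $\Omega((d/9)^{b/2})$ queries. Since $b$ is arbitrary, no polynomial bound holds.

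For the second part, apply Theorem \ref{thm:reslb} with $b=\lceil2\kappa\rceil$. Its hypothesis holds for large $d$ because $c_L<c_U$ and $\tau\to0$, and it has $g_L(\tau)^{-2}=\Theta(d^{\kappa-1})$. The upper bound is Theorem \ref{thm:resub} with $w=1$ and $k=O(d\log d)$.
\end{proof}

\end{document}
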